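\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\alldiff}{\mbox{\sc AllDifferent}\xspace}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\score}{\mathrm{score}}

\title{Detecting Hall Sets of Fixed Size $k$ by Unit Propagation\\
Takes Decompositions of Size $n^{k/2+O(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unit propagation on a polynomial size decomposition of \alldiff cannot detect every violation of Hall's condition. We ask what it costs to detect the violations that involve at most $k$ variables. For $n$ variables, $n$ values and fixed $k\ge3$, enumeration gives a CNF of size $O(n^k)$. We prove that size $n^{k/2+1}$ is sufficient and size $n^{k/2}$ is necessary, both up to polylogarithmic factors. The lower bound allows arbitrary auxiliary variables. If the decomposition is drawn at random and may lose each solution with probability $1/n$, the optimal exponent is exactly $k/2$ for every fixed even $k\ge4$. We obtain similar bounds for decompositions that prune the values of small Hall sets.
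\end{abstract}

\section{Introduction}

Propagation of the \alldiff constraint rests on Hall's theorem. If $k$ variables have only $k$ values between them, no other variable can take these values. If they have fewer, the constraint fails. R\'egin's algorithm makes all such inferences in polynomial time \cite{Regin94}. Decompositions into conjunctive normal form (CNF) cannot match it. Bessiere, Katsirelos, Narodytska and Walsh showed that they are polynomially equivalent to monotone circuits, and so inherit the lower bounds for bipartite perfect matching \cite{BKNW09}. These bounds have risen from $n^{\Omega(\log n)}$ \cite{Razborov85} to $2^{n^{1/3-o(1)}}$ \cite{CGRSS25} and $2^{\Omega(\sqrt n)}$ \cite{Rao26}.

The natural retreat is to ask for the small inferences only. Sudoku players look for pairs and triples, and experiments with decompositions suggest concentrating on small Hall intervals \cite{BKNQW09}. How large must a decomposition be to detect every violation on at most $k$ variables? The bounds above, applied to a subproblem with $k$ variables, give $2^{\Omega(\sqrt k)}$, which does not grow with $n$. Deciding whether a violation of size at most $k$ exists is W[1]-hard \cite{GKOSS12}, but this does not help either. A decomposition is free to detect larger violations too, and with that freedom the task takes polynomial time. To our knowledge, nothing was known for fixed $k$ between the $n^2$ input literals and the $O(n^k)$ cost of enumeration.

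We show that the answer is about the square root of the cost of enumeration. For every fixed $k\ge3$, the smallest decomposition has size between $n^{k/2}$ and $n^{k/2+1}$, up to polylogarithmic factors. Thus no decomposition has size $f(k)n^{O(1)}$, and for each $e$, a decomposition of size $n^e$ misses a violation on at most $2e+O(1)$ variables once $n$ is large. The remaining factor of $n$ is tied to keeping every solution. For randomised decompositions that keep each solution with probability $1-1/n$, and for fixed even $k\ge4$, the exponent $k/2$ is exact.

The upper bound describes each variable and each value of a violation by only half of its bits, and never holds more than $k+1$ such descriptions. It uses two-level hashing \cite{FKS84} in the manner of colour coding \cite{AYZ95}. The lower bound is an instance of Razborov's method of approximations, which gives the exponent for cliques of fixed size \cite{AB87} and is known to extend to circuits with cycles \cite{NM95}. We borrow spread sets and their extraction from lifting theorems \cite{GLMWZ16,GGKS20,LMMPZ22}, and the exchange of the unmatched pigeon from Haken's proof for resolution \cite{Haken85}. The main new step is lemma~\ref{lem:gap}, which combines the two at the threshold $\sqrt n$.

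\section{Background}

\paragraph{AllDifferent.}
We consider \alldiff on variables $X_1,\dots,X_n$ with domains contained in $[n]=\{1,\dots,n\}$. We identify the domains with the bipartite graph $G=\{(i,j)\mid j\in D(X_i)\}$, and a solution with a permutation $\pi\subseteq G$. A \emph{matching} is a set of disjoint edges. For $S\subseteq[n]$, let $N(S)=\bigcup_{i\in S}D(X_i)$. We call $S$ a \emph{Hall set} if $|N(S)|=|S|$ and a \emph{violator} if $|N(S)|<|S|$. There is a solution iff there is no violator. We write $G_{S,T}$ for the graph in which the variables in $S$ have domain $T$ and the others have domain $[n]$.

\paragraph{SAT.}
A CNF $\Phi$ has input variables $x_{i,j}$, which stand for $X_i=j$, and any number of auxiliary variables. Its \emph{size} $|\Phi|$ is its number of literal occurrences. This includes any clauses of the direct encoding on which it relies. We say that $\Phi$ \emph{rejects} $G$ if unit propagation from $\{\overline{x}_{i,j}\mid(i,j)\notin G\}$ produces the empty clause. It \emph{keeps} a permutation $\pi$ if the corresponding assignment of the input variables extends to a model. In that case it rejects no graph that contains $\pi$. It is \emph{sound} if it keeps every permutation.

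\paragraph{Boolean circuits.}
A monotone circuit on the inputs $x_{i,j}$ gives a CNF of size linear in its number of wires. We write the clauses that say that each gate implies the conjunction or disjunction of its inputs, and we assert the output. Unit propagation falsifies every gate with value 0. Hence the CNF rejects the graphs on which the circuit outputs 0, and keeps the permutations on which it outputs 1 \cite{BKNW09}.

\paragraph{Probability.}
The \emph{measure} of a set of permutations is its probability under the uniform distribution. We write $(N)_\ell=N(N-1)\cdots(N-\ell+1)$. For a non-empty set $A$ of permutations of $[N]$, let
\[
d(\pi,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \min_{\pi'\in A}\ \sum_{i:\pi(i)\ne\pi'(i)}\alpha_i .
\]
Talagrand's inequality \cite[Theorem 5.1]{Talagrand95} states that, for uniform $\pi$,
\begin{equation}\label{eq:tal}
\E\exp\bigl(d(\pi,A)^2/16\bigr)\le 1/\Pr[A].
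\end{equation}

\section{Decompositions for small violators}

In this section we define the decompositions that we study and state the main result.

\begin{definition}[$k$-checker]
A CNF is a \emph{$k$-checker} if it rejects every graph that has a violator of size at most $k$. We write $H(n,k)$ for the least size of a sound $k$-checker.
\end{definition}

A $k$-checker may behave in any way on an unsatisfiable graph whose violators are all large. A consistency checker that reports failure on an output variable, as in \cite{BKNW09}, is put in this form by asserting that variable.

\begin{example}
Fix $k\ge3$. For each set $T$ of fewer than $k$ values and each $i$, the gate $\bigvee_{j\notin T}x_{i,j}$ is a disjunction of at most $k$ disjunctions over intervals. There are $O(n^3)$ of the latter in all. A counter of size $O(kn)$ tests that at most $|T|$ of the $n$ gates for $T$ are 0. This gives a sound $k$-checker of size $O(n^k)$.
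\end{example}

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that, for all $3\le k\le n$,
\[
\left(\frac{\gamma n}{k^6\log n}\right)^{k/2}\ \le\ H(n,k)\ \le\ n^{k/2+1}(k\log n)^{O(k)} .
\]
\end{theorem}

Besides the case of fixed $k$, this gives $H(n,k)=n^{(1/2+o(1))k}$ whenever $k\to\infty$ and $k=n^{o(1)}$. We prove the upper bound first.

\section{A decomposition smaller than enumeration}\label{sec:upper}

Let $q=\lceil\sqrt n\rceil$ and $\lambda=\lceil6k\log_2n\rceil$. A function $h:[n]\to[q]$ \emph{scatters} a set if each \emph{bucket} $h^{-1}(b)$ contains at most $\lambda$ of its elements. We need two standard families of hash functions.

\begin{lemma}\label{lem:hash}
There is a family $\calH$ of $O(kq\log n)$ functions $[n]\to[q]$ such that every set of size at most $kq$ is scattered by one of them. There is a family $\calG$ of $O(\lambda\log n)$ functions $[n]\to[\lambda^2]$ such that every set of size at most $\lambda$ is mapped injectively by one of them.
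\end{lemma}

\begin{proof}
A random $h$ fails to scatter a given set of size at most $kq$ with probability at most $q\binom{kq}{\lambda}q^{-\lambda}\le q(ek/\lambda)^\lambda\le1/2$. A random $g$ has a collision on a given set of size at most $\lambda$ with probability at most $1/2$. Take independent random functions, and apply a union bound over the at most $(n+1)^{kq}$ and $(n+1)^\lambda$ sets.
\end{proof}

An \emph{$h$-cell} is a set of the form
\[
J(h,b,g,v)=h^{-1}(b)\cap g^{-1}(v),\qquad b\in[q],\ g\in\calG,\ v\in[\lambda^2].
\]
Let $P=\lambda^2|\calG|=(k\log n)^{O(1)}$. Each $h$ has at most $m=qP$ cells. Fix a function $h_0:[n]\to[q]$ whose buckets have size at most $q$, and call its non-empty cells \emph{variable cells}.

The circuit has a gate $F(h,\calI,\calJ)$ for each $h\in\calH$, each non-empty set $\calI$ of pairwise disjoint variable cells, and each set $\calJ$ of $h$-cells with $|\calI|+|\calJ|\le k$. For a single variable cell we put
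\begin{equation}\label{eq:base}
F(h,\{I\},\calJ)=\bigwedge_{i\in I}\ \bigvee_{j\notin\bigcup\calJ}x_{i,j}.
\end{equation}
For $|\calI|\ge2$ we trade a cell of variables for a cell of values:
\begin{equation}\label{eq:rec}
F(h,\calI,\calJ)=\bigwedge_{b\in[q]}\ \bigvee_{g\in\calG}\ \bigwedge_{v\in[\lambda^2]}\ \bigvee_{I\in\calI}
F\bigl(h,\ \calI\setminus\{I\},\ \calJ\cup\{J(h,b,g,v)\}\bigr).
\end{equation}
The output is $\bigwedge_{\calI}\bigvee_{h\in\calH}F(h,\calI,\emptyset)$.

\begin{lemma}\label{lem:gates}
The gate $F(h,\calI,\calJ)$ has the following properties.
\begin{enumerate}
\item It is 1 on every permutation $\pi$ such that $\pi(\bigcup\calI)$ is scattered by $h$ and is disjoint from $\bigcup\calJ$.
\item It is 0 on every graph in which some set $S$, consisting of one variable from each cell of $\calI$, satisfies $|N(S)\setminus\bigcup\calJ|<|\calI|$.
\end{enumerate}
\end{lemma}

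\begin{proof}
We use induction on $|\calI|$. Both properties are immediate for \eqref{eq:base}, so let $|\calI|\ge2$.

For the first, given $b$, choose $g$ injective on $\pi(\bigcup\calI)\cap h^{-1}(b)$. For every $v$, the cell $J(h,b,g,v)$ then contains at most one value $\pi(i)$ with $i\in\bigcup\calI$. Let $I$ be the unique cell of $\calI$ that contains this $i$, or any cell if there is no such $i$. The induction hypothesis applies to the gate that we have selected.

For the second, choose $t\in N(S)\setminus\bigcup\calJ$, or any value if this set is empty. Take $b=h(t)$ and, given $g$, take $v=g(t)$. The new cell contains $t$, so at most $|\calI|-2$ values of $N(S)$ remain uncovered. For every $I$, the induction hypothesis applies with $S\setminus I$.
\end{proof}

\begin{proof}[Proof of the upper bound in theorem~\ref{thm:main}]
For every permutation $\pi$ and every $\calI$, the set $\pi(\bigcup\calI)$ has size at most $kq$, so some $h\in\calH$ scatters it. Hence the circuit is 1 on $\pi$. Given a violator $S$ of size at most $k$, choose $g\in\calG$ injective on $S$. The cells $J(h_0,h_0(i),g,g(i))$ for $i\in S$ are pairwise disjoint. For this $\calI$, every $F(h,\calI,\emptyset)$ is 0.

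There are at most $|\calH|k^2m^k$ gates $F$. Apart from the inner disjunctions of \eqref{eq:base}, each needs $O(km)$ wires. The total is $O(|\calH|k^3m^{k+1})=n^{k/2+1}(k\log n)^{O(k)}$.

It remains to build the inner disjunctions. For each $h$ and $i$, we precompute the disjunction of the $x_{i,j}$ over each interval of buckets, with $O(n+q^2)$ wires. We also precompute it over each set obtained by removing at most $k-1$ cells from a single bucket, with $O(nP^k)$ wires. This costs $O(|\calH|n^2P^k)=n^{5/2}(k\log n)^{O(k)}$ in all, which is within the bound as $k\ge3$. There are at most $|\calH|n(m+1)^{k-1}=n^{k/2+1}(k\log n)^{O(k)}$ inner disjunctions, and each is a disjunction of at most $2k$ precomputed gates.
\end{proof}

\section{A lower bound for all decompositions}

We now prove a statement that is stronger than the lower bound in theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
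There is an absolute constant $\gamma>0$ with the following property. Let $2\le k\le n$. If $\Phi$ rejects every $G_{S,T}$ with $|S|=k$ and $|T|=k-1$, and rejects at most half of the permutations, then $|\Phi|\ge\bigl(\gamma n/(k^6\log n)\bigr)^{k/2}$.
\end{theorem}

Throughout this section we put
\[
M=10^5k\ln n,\qquad K=\sqrt{\frac{n}{2k^3M}},\qquad \delta=k!\left(\frac6K\right)^k .
\]
The theorem is trivial unless $\gamma n>k^6\log n$. By taking $\gamma$ small, we may therefore assume that $K\ge16$ and $n\ge50k^2$.

\subsection{Rules and live matchings}

Converting $\Phi$ into a circuit as in \cite{BKNW09} may square its size, which would halve our exponent. We work instead with the inferences of unit propagation themselves. A \emph{rule} has the form $p\wedge p'\to r$, where $p,p',r$ are \emph{atoms}. A graph $G$ \emph{derives} the atom $\top$, the atoms $\overline x_{i,j}$ with $(i,j)\notin G$, and all atoms that follow from these by the rules.

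\begin{lemma}\label{lem:rules}
There is a set of $s\le4|\Phi|$ rules with an atom $\bot$ such that a graph derives $\bot$ iff $\Phi$ rejects it.
\end{lemma}

\begin{proof}
The formula has no empty clause, and we may assume that no clause repeats a literal. Every literal is an atom. For a clause $(l_1,\dots,l_w)$, take new atoms $A_1,\dots,A_w$ and $A'_1,\dots,A'_w$, and let $A_0=A'_{w+1}=\top$. Take the rule $A_w\wedge A_w\to\bot$ and, for $1\le a\le w$, the rules
\[
A_{a-1}\wedge\overline l_a\to A_a,\qquad
A'_{a+1}\wedge\overline l_a\to A'_a,\qquad
A_{a-1}\wedge A'_{a+1}\to l_a .
\]
These simulate every step of unit propagation. Conversely, suppose that propagation stops without a conflict. Then $\top$, the true literals, and the atoms of the falsified prefixes and suffixes of clauses form a set that is closed under the rules and omits $\bot$.
\end{proof}

We consider only the at most $3s$ atoms that occur in rules. We may assume that $s\le n^k$, as otherwise we are done.

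Let $\Pi$ be initially the set of permutations that do not derive $\bot$. For an atom $p$ and a matching $\sigma$ with fewer than $k$ edges, let
\[
\Pi(p,\sigma)=\{\pi\in\Pi\mid\sigma\subseteq\pi\text{ and $\pi$ does not derive }p\}.
\]
While one of these sets is non-empty and has measure less than $n^{-4k}$, we remove it from $\Pi$. Each of the at most $3sn^{2k}$ pairs $(p,\sigma)$ is used at most once, so the final $\Pi$ has measure at least $1/2-3n^{-k}\ge1/4$. We fix this $\Pi$.

We call $\sigma$ \emph{$p$-live} if $\Pi(p,\sigma)\ne\emptyset$. In that case $\Pi(p,\sigma)$ has measure at least $n^{-4k}$. Subsets of $p$-live matchings are $p$-live. If $p\wedge p'\to r$ is a rule, every $r$-live matching is $p$-live or $p'$-live.

The next lemma plays the part of a robust sunflower lemma \cite{Rossman14}.

\begin{lemma}\label{lem:extend}
Let $\sigma$ be $p$-live and let $\ell=k-1-|\sigma|\ge1$. Let $\rho$ be a random matching with $\ell$ edges that shares no vertex with $\sigma$. Suppose that
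\[
\Pr[W\subseteq\rho]\le(kMn)^{-|W|}
\]
for every set $W$ of edges. Then $\sigma\cup\rho$ is $p$-live with positive probability.
\end{lemma}

\begin{proof}
Suppose not. Let $N=n-|\sigma|$, and view $\Pi(p,\sigma)$ as a set $A$ of permutations on the remaining $N$ variables and values. It has measure at least $n^{-4k}$, and none of its members contains a matching in the support of $\rho$.

Give each matching $\tau$ the weight $(N)_\ell\Pr[\rho=\tau]$. For a uniform permutation $\pi$, let $Y$ be the total weight of the matchings contained in $\pi$. Let $\alpha_i$ be the total weight of those among them that cover variable $i$. Then $\E Y=1$. Any $\pi'\in A$ differs from $\pi$ on each such matching of positive weight, so
\begin{equation}\label{eq:far}
\sum_{i:\pi(i)\ne\pi'(i)}\alpha_i\ge Y.
\end{equation}

Two matchings with $\ell$ edges, $j$ of them in common, both lie in $\pi$ with probability at most $1/(N)_{2\ell-j}$. As $N\ge4k^2$, we have $(N)_\ell^2/(N)_{2\ell-j}\le2N^j$. Two independent copies of $\rho$ have $j$ edges in common with probability at most $\binom\ell j(kMn)^{-j}\le(MN)^{-j}/j!$. Therefore
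\[
\E Y^2\le2\sum_{j\ge0}\frac{M^{-j}}{j!}\le6,\qquad
\E\|\alpha\|_2^2\le2\sum_{j\ge0}\frac{jM^{-j}}{j!}\le\frac6M .
\]
By the Paley--Zygmund inequality, $\Pr[Y\ge1/2]\ge1/24$. By Markov's inequality, $\Pr[\|\alpha\|_2^2>288/M]\le1/48$. It follows from \eqref{eq:far} that $d(\pi,A)^2\ge M/1152$ with probability at least $1/48$. Now \eqref{eq:tal} gives
\[
\Pr[A]\le48e^{-M/18432}\le48n^{-5k}<n^{-4k},
\]
a contradiction.
\end{proof}

\subsection{Configurations and free sets}

Let $\Omega=[n]\times([n]^2)^{k-1}$, with the uniform measure $\mu$. A point $\omega\in\Omega$ has $k$ \emph{coordinates}, namely $\omega_0=i_0$ and $\omega_a=(i_a,t_a)$ for $1\le a<k$. It is a \emph{configuration} if the variables $i_0,\dots,i_{k-1}$ are distinct and the values $t_1,\dots,t_{k-1}$ are distinct. The configurations have measure at least $1-k^2/n\ge1/2$.

A configuration determines the graph $G_\omega=G_{S,T}$, where $S=\{i_0,\dots,i_{k-1}\}$ and $T=\{t_1,\dots,t_{k-1}\}$. It also determines the matching $\rho_\omega=\{\omega_1,\dots,\omega_{k-1}\}$, which assigns all of $S$ except $i_0$. A set $B$ of configurations is \emph{symmetric} if it is closed under permuting $i_0,\dots,i_{k-1}$. Such a permutation changes $\rho_\omega$ but not $G_\omega$. We write
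\[
B_p=\{\omega\in B\mid\rho_\omega\text{ is $p$-live}\}.
\]

\begin{definition}[Free set]
A non-empty set $C\subseteq\Omega$ is \emph{$L$-free with core $Z\subseteq\{1,\dots,k-1\}$} if its members agree on the coordinates in $Z$ and
\begin{equation}\label{eq:spread}
\Pr_{\omega\in C}[\omega_W=w]\le L^{|W|}\mu(\omega_W=w)
\end{equation}
for every set $W\subseteq\{0,\dots,k-1\}\setminus Z$ and every $w$.
\end{definition}

Coordinate 0 is never in the core. Informally, a free set leaves open which variable is the one without a value.

We extract free sets in the usual way. A \emph{cylinder} $Q$ is a subset of $\Omega$ obtained by fixing the coordinates in some set $\fix(Q)$. Let
\[
\score_L(C,Q)=\mu(C\mid Q)\,L^{-|\fix(Q)|}.
\]
Suppose that this score is positive and cannot be increased by fixing the further coordinates $W$. Then $C\cap Q$ satisfies \eqref{eq:spread} for $W$. In particular, $C\cap Q$ is $L$-free if $0\notin\fix(Q)$ and no cylinder inside $Q$ has a larger score.

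\begin{lemma}\label{lem:gap}
Let $p$ be an atom and let $B$ be a symmetric set such that $B_p$ has no $(K/3)$-free subset. Then there is a symmetric $B'\subseteq B$ such that $\mu(B\setminus B')\le\delta$ and $B'_p$ has no $K$-free subset.
\end{lemma}

\begin{proof}
Put $L=K/3$. Take a maximal family of pairwise disjoint $K$-free subsets of $B_p$, and let $U$ be its union. It is enough to show that $\mu(U)\le2^kL^{-k}$, since we can then remove from $B$ the $k!$ permuted copies of $U$.

Suppose not. There are $2^{k-1}$ possible cores, so for some $Z$ the union $U_Z$ of the members with core $Z$ has measure more than $2L^{-k}$. We find an $L$-free subset of $B_p$ in three steps.

\emph{Step 1: a dense free set.}
Among the cylinders with $\fix(Q)\subseteq Z$, let $Q_1$ maximise $\score_K(U_Z,Q)$. Put $Z_1=\fix(Q_1)$ and $C=U_Z\cap Q_1$. We claim that $C$ is $K$-free with core $Z_1$. Let $W$ be disjoint from $Z_1$. The bound \eqref{eq:spread}, with parameter $K$, holds for $W\cap Z$ by the choice of $Q_1$. Once the coordinates in $W\cap Z$ are fixed, what remains of $C$ is a disjoint union of $K$-free sets with core $Z$. So the bound holds conditionally for $W\setminus Z$, and multiplying the two bounds proves the claim. Comparing $Q_1$ with $\Omega$ also gives
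\[
\score_L(C,Q_1)\ge\score_K(U_Z,Q_1)\ge\mu(U_Z)>2L^{-k}.
\]

\emph{Step 2: most exchanges are live.}
The edges fixed by $Q_1$ form a matching $\sigma$, which is $p$-live because $C\subseteq B_p$. For $a\notin Z_1\cup\{0\}$, let $\theta_a:\Omega\to\Omega$ exchange $i_0$ and $i_a$. For uniform $\omega\in C$, consider
\[
\rho=\rho_{\theta_a\omega}\setminus\sigma=\{(i_0,t_a)\}\cup\{(i_b,t_b)\mid b\notin Z_1\cup\{0,a\}\}.
\]
A set of $j\ge1$ edges can be assigned to these positions in at most $k^j$ ways. An assignment that does not use $(i_0,t_a)$ occurs with probability at most $K^jn^{-2j}$. For one that does, we sum over the $n$ values of $i_a$ and apply \eqref{eq:spread} to $j+1$ coordinates. This gives probability at most $K^{j+1}n^{-2j}$. So the $j$ edges lie in $\rho$ with probability at most $(kK^2/n^2)^j$.

Suppose that $\sigma\cup\rho$ fails to be $p$-live with probability at least $1/(2k)$. Conditioned on this failure, any $j$ edges lie in $\rho$ with probability at most $(2k^2K^2/n^2)^j=(kMn)^{-j}$. This contradicts lemma~\ref{lem:extend}.

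As $B$ is symmetric, there is therefore a set $C'\subseteq C$ with $|C'|\ge|C|/2$ such that $\theta_aC'\subseteq B_p$ for all $a\notin Z_1\cup\{0\}$.

\emph{Step 3: freeing the unmatched variable.}
Among the cylinders inside $Q_1$, let $Q_2$ maximise $\score_L(C',Q)$. Let $\beta$ be its score and let $Z_2=\fix(Q_2)$. As $\beta>L^{-k}$, some coordinate is outside $Z_2$. If $0\notin Z_2$, then $C'\cap Q_2$ is an $L$-free subset of $B_p$, a contradiction.

So $0\in Z_2$. Choose $a\notin Z_2$, and let $D=\theta_a(C'\cap Q_2)\subseteq B_p$. The set $\theta_aQ_2$ is a disjoint union of $n$ cylinders, one for each value of $t_a$. Each of them fixes the $|Z_2|$ coordinates in $(Z_2\setminus\{0\})\cup\{a\}$. By averaging, one of them has $\score_L(D,\cdot)\ge\beta$.

Every cylinder $Q\subseteq\theta_aQ_2$ fixes coordinate $a$. If it also fixes coordinate 0, then $\theta_aQ$ is a cylinder inside $Q_2$ with the same fixed coordinates, and so
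\[
\score_L(D,Q)=\score_L(C',\theta_aQ)\le\beta .
\]
Hence the maximum of $\score_L(D,\cdot)$ over the cylinders inside $\theta_aQ_2$ is attained at some $Q_3$ with $0\notin\fix(Q_3)$. Then $D\cap Q_3$ is an $L$-free subset of $B_p$, again a contradiction.
\end{proof}

Step 2 explains the exponent. The new edge $(i_0,t_a)$ takes its two ends from different coordinates and pays a factor $K$ for each. This is why $K$ must stay below $\sqrt n$.

\subsection{Approximating unit propagation}

Call a symmetric set $B$ \emph{safe for $p$} if $B_p$ has no $K$-free subset. The empty set is safe. For each atom $p$, fix a safe set $B(p)$ of maximum measure. It will contain almost all the configurations that derive $p$.

\begin{lemma}\label{lem:absorb}
Let $r$ be an atom and let $E$ be symmetric. If $E_r$ is covered by two sets, neither of which has a $K$-free subset, then $\mu(E\setminus B(r))\le\delta$.
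\end{lemma}

\begin{proof}
Let $B=E\cup B(r)$. Then $B_r$ is covered by three sets that have no $K$-free subset. If $B_r$ had a $(K/3)$-free subset, at least a third of it would lie in one of the three, and this part would be $K$-free. So lemma~\ref{lem:gap} gives a set that is safe for $r$ and has measure at least $\mu(B)-\delta$. By maximality, $\mu(B(r))\ge\mu(B)-\delta$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:lower}]
We apply lemma~\ref{lem:absorb} in three situations.
\begin{itemize}
\item For $r=\top$, let $E$ be the set of all configurations. Then $E_r=\emptyset$.
\item For $r=\overline x_{i,j}$, let $E=\{\omega\mid(i,j)\notin G_\omega\}$. A permutation that does not derive $r$ contains $(i,j)$. For $\omega\in E$, the variable $i$ is one of the $i_a$, and $j$ is none of the $t_a$. So every $\omega\in E_r$ has $i_0=i$. As $K<n$, the set $E_r$ has no $K$-free subset.
\item For a rule $p\wedge p'\to r$, let $E=B(p)\cap B(p')$. Then $E_r\subseteq B(p)_p\cup B(p')_{p'}$.
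\end{itemize}
Call a configuration \emph{exceptional} if it lies in one of the resulting sets $E\setminus B(r)$. There are at most $4s$ of these sets, so the exceptional configurations have measure at most $4s\delta$. If $\omega$ is not exceptional, induction on derivations shows that $\omega\in B(p)$ for every atom $p$ that $G_\omega$ derives. In particular, $\omega\in B(\bot)$.

No member of $\Pi$ derives $\bot$, and $k-1$ random edges of a uniform permutation form a uniform matching. So at least a quarter of the matchings with $k-1$ edges are $\bot$-live. The configurations with a $\bot$-live matching thus have measure at least $1/8$.

If $4s\delta\le1/16$, it follows that $\mu(B(\bot)_\bot)\ge1/16\ge1/K$. A set of this measure is $K$-free with empty core, which contradicts the safety of $B(\bot)$. Hence
\[
|\Phi|\ge\frac s4>\frac1{256\,\delta}\ge\frac1{256}\left(\frac{K^2}{36k^2}\right)^{k/2}.
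\]
As $K^2/k^2=\Omega(n/(k^6\log n))$, the theorem follows.
\end{proof}

This completes the proof of theorem~\ref{thm:main}.

\section{Pruning and randomised decompositions}

We first turn from failure to pruning. A \emph{$k$-propagator} is a sound CNF with the following property. On every graph that it does not reject, unit propagation falsifies $x_{i,t}$ whenever some Hall set $S$ has $|S|\le k$, $i\notin S$ and $t\in N(S)$.

\begin{corollary}
For fixed $k\ge4$, the least size of a $k$-propagator is between $n^{(k+1)/2}$ and $n^{k/2+2}$, up to polylogarithmic factors.
\end{corollary}

\begin{proof}
Add to a $k$-propagator the clauses $\bigvee_jx_{i,j}$, whose total size is $n^2$. The result is sound. It rejects every $G_{S,T}$ with $|S|=k+1$ and $|T|=k$, because $k$ of the variables in $S$ form a Hall set that empties the domain of the other. Theorem~\ref{thm:lower} gives the lower bound.

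For the upper bound, take a copy of the circuit of section~\ref{sec:upper} for each value $t$, each $g\in\calG$ and each $v\in[\lambda^2]$. In this copy, set all inputs $x_{i,j}$ with $g(i)=v$ to 1, and set the inputs $x_{i,t}$ with $g(i)\ne v$ to 0. Instead of asserting its output $z$, add the clauses $(z,\overline x_{i,t})$ for all $i$ with $g(i)=v$.

A permutation that assigns $t$ to such an $i$ is contained in its own modified graph, so $z=1$. The CNF is therefore sound. Given $S$, $i$ and $t$ as in the definition, choose $g$ injective on $S\cup\{i\}$ and let $v=g(i)$. Then $S$ is a violator in the modified graph, so $z$ and $x_{i,t}$ are falsified.
\end{proof}

Finally, we show that the exponent in theorem~\ref{thm:lower} cannot be improved for even $k\ge4$. A \emph{randomised $k$-checker} is a distribution on $k$-checkers that keeps each fixed permutation with probability at least $1-1/n$. Its size is the largest size in its support.

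\begin{theorem}\label{thm:random}
Fix $k\ge3$ and $\varepsilon>0$. There are randomised $k$-checkers of size $O(n^{\lceil k/2\rceil+\varepsilon})$, and every randomised $k$-checker has size $\Omega((n/\log n)^{k/2})$.
\end{theorem}

\begin{proof}
By averaging, some CNF in the support keeps at least half of the permutations. So the lower bound follows from theorem~\ref{thm:lower}.

For the upper bound, we may assume that $n$ is large and $\varepsilon\le1$. Add dummy variables, each with its own dummy value, until there are $N=2^\ell<2n$ of each. Name the variables by $\ell$-bit strings, and name the values by $\ell$-bit strings at random. A fixed solution then becomes a uniform permutation $\pi$.

Let $\eta=\varepsilon/(2k)$, $u=\lceil\eta\ell\rceil$ and $c=\lceil4/\eta\rceil$. Call $\pi$ \emph{sparse} if, for all $u\le y\le\ell$, it has at most $c$ edges from the variables with any given prefix of length $y$ to the values with any given prefix of length $\ell+u-y$. Two such prefixes allow $N2^{-u}$ edges, and there are at most $4N^2$ pairs of prefixes. So $\pi$ fails to be sparse with probability at most $4N^2(N2^{-u})^{c+1}/(N)_{c+1}=O(N^{-2})$.

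We describe a circuit as a finite game. Its positions are the gates, with an $\wedge$-gate where Refuter moves and an $\vee$-gate where Solver moves. The circuit is 1 iff Solver can force a final position whose gate is 1. A position records the stage of play, a list of subcubes of variables and a list of subcubes of values.

To start, Refuter chooses $1\le k'\le k$, at most $k$ bit positions, and $k'$ distinct patterns on them. This gives $k'$ disjoint variable subcubes. Refuter then fixes the remaining bits among the first $u$ of each subcube, and we set $y=u$. There are two kinds of round.
\begin{itemize}
\item \emph{Exchange.} Refuter opens a new value subcube by giving a prefix of length $\ell+u-y$. Solver names at most $ck$ further bit positions, and Refuter fixes them. Solver deletes one variable subcube.
\item \emph{Slide.} We increase $y$ by one, and Refuter fixes bit $y$ of each variable subcube in which it is free. Solver replaces each value subcube by a subcube that contains it and fixes the first $\ell+u-y$ bits and at most $ck$ others.
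\end{itemize}
We play $\lfloor k'/2\rfloor$ exchanges, then slides until $y=\ell$, and then $\lceil k'/2\rceil-1$ exchanges. One variable subcube remains, and it is a single variable $i$. The final gate is $\bigvee_{j\notin J}x_{i,j}$, where $J$ is the union of the $k'-1$ value subcubes.

Suppose that $S$ is a violator of size $k'$. Refuter picks at most $k$ bit positions that separate its members. Refuter then answers according to the members of $S$ and a list of $k'-1$ values that covers $N(S)$. At the end $i\in S$ and $N(S)\subseteq J$, so the final gate is 0.

Suppose that $\pi$ is sparse, and let $I$ be the current union of the variable subcubes. Solver keeps $\pi(I)$ disjoint from the value subcubes. In an exchange, at most $ck$ elements of $\pi(I)$ have the announced prefix, and Solver names bit positions that separate them. At most one of them lies in the new subcube. Solver deletes the subcube that contains its preimage, or any subcube if there is none. In a slide, at most $ck$ elements of $\pi(I)$ have the shortened prefix of a given value subcube. Each of them disagrees with a fixed bit of that subcube, and Solver retains one such bit for each. At the end $\pi(i)\notin J$, so the final gate is 1.

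It remains to count. Every subcube is given by a prefix and $O(1)$ other bits. In each of the three phases, the prefixes have total length at most $\lceil k/2\rceil\ell+k(u+1)$. So there are $N^{\lceil k/2\rceil+k\eta}\ell^{O(1)}$ positions. If prefixes are given one bit at a time, each position has $\ell^{O(1)}$ moves. There are $N^{1+k\eta}\ell^{O(1)}$ final gates, each with at most $N$ inputs. As $\lceil k/2\rceil\ge2$, the size is $O(n^{\lceil k/2\rceil+\varepsilon})$.
\end{proof}

For example, all violators with at most four variables can be detected by a randomised decomposition of size $O(n^{2+\varepsilon})$, which is almost linear in the number of input variables.

\section{Conclusions and Future Work}

We have determined, to within an additive constant in the exponent, the cost of reasoning about Hall sets of a fixed size by unit propagation. Each further variable costs a factor of about $\sqrt n$, whereas enumeration pays a factor of $n$ and a matching algorithm pays nothing. Our constructions use randomly chosen hash functions and hide large polylogarithmic factors, so we make no claim that they are practical.

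Three questions remain. The first is the exact exponent for sound $k$-checkers, which lies between $k/2$ and $k/2+1$. By theorem~\ref{thm:random}, a better lower bound for even $k\ge4$ must exploit the need to keep rare solutions. The second is whether the exponent for randomised $k$-checkers is $\lceil k/2\rceil$ when $k$ is odd. The third is whether a square root saving persists when $k$ is a constant fraction of $n$.

\end{document}
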